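\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\MC}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{The data size for population clustering:\\ a sharp threshold over all adaptive designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
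\maketitle

\begin{abstract}
We study how many genotypes must be read in order to separate two populations using markers of low average quality $\gamma$. Zhou (2024) showed that a semidefinite program achieves partial recovery from a complete $n\times p$ table once $np\ge C/\gamma^2$ and $p\ge C/\gamma$, the stated objective being to minimize the data size. We find the minimum, with its constant, over all procedures that may choose each individual and marker after seeing all earlier genotypes. For pools of $O(1/\gamma)$ individuals and markers it equals $1/(\kappa_U\kappa_V\gamma^2)$. Here $\kappa_U$ depends only on the population proportions, $\kappa_V$ depends only on the distribution of the marker effects, and each is a one-dimensional supremum. A rectangular table fixed in advance attains the minimum. For balanced populations and markers of equal quality the threshold is exactly $1/\gamma^2$. When a small fraction $\rho$ of the markers carries the signal it is asymptotic to $4\rho\log(1/\rho)/\gamma^2$, and no sequential screening of markers lowers it. These results follow from a more general theorem: an adaptive procedure cannot start to recover the populations until the entries it has read would have sufficed as a fixed design.
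\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider a design problem from population genetics. Each of $n$ individuals belongs to one of two unknown groups $\MC_1,\MC_2$, and $p$ binary markers (SNPs) are available. The allele frequencies differ slightly between the groups. Every genotype has a cost, and we want to learn about the partition from as few genotypes as possible.

Zhou~\cite{Zhou23,Zhou24}, following~\cite{CHRZ07,BCFZ09}, takes as the objective the minimization of the data size $D=np$ in terms of the average quality $\gamma$ of the markers, and obtains the order $1/\gamma^2$. That line of work reads the entire table. An experimenter has more freedom. She can run a pilot study, drop the markers that look useless, and return to the individuals who look informative. We ask for the smallest data size when all such strategies are allowed.

\noindent{\bf The model.}
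Let $w_1,w_2=1-w_1$ be the population proportions. Encode the membership of individual $i$ by $u_i=(1\{i\in\MC_1\}-w_1)/\sqrt{w_1w_2}$. Marker $j$ has a pooled frequency $f_j$ and an effect $v_j$. Given $u$ and $v$, the genotypes $X_{ij}\in\{0,1\}$ are independent, with
\begin{equation}
\label{eq:model}
\PP(X_{ij}=1\mid u,v)=f_j+\sqrt{\gamma f_j(1-f_j)}\;u_iv_j .
\end{equation}
We let $\gamma\to0$ under the following assumptions.

\noindent{\bf (B1)} All $u_i,v_j$ are independent, and $\PP(i\in\MC_1)=w_1\in(0,1)$ is fixed. The $v_j$ have a fixed law of bounded support, mean $0$ and variance $1$. The $f_j$ lie in $[c_0,1-c_0]$ for a fixed $c_0>0$.\\
\noindent{\bf (B2)} $n,p\le A/\gamma$, where $A$ is an arbitrarily large constant.

The average fixation index is thus $\gamma$. For $w_1=f_j=1/2$, $\gamma$ is the mean squared difference between the two allele frequencies, as in~\cite{Zhou24}. Procedures may use $w_1$, $\gamma$, the $f_j$ and the law of the effects.

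\begin{definition}{\bf (Procedures and designs)}
A procedure reads distinct entries of $X$ one at a time. It chooses the next entry, or stops, on the basis of all values seen so far. The set $G\subset[n]\times[p]$ of entries read is its design, and $|G|$ is its data size. The design is fixed if $G$ is deterministic. The procedure reports a set $\hat\MC\subset[n]$, whose advantage is
\[
\adv(\hat\MC)=\gamma\,\big|\,|\hat\MC\cap\MC_1|-w_1|\hat\MC|\,\big| .
\]
The procedure fails if $\E\,\adv(\hat\MC)\to0$. It achieves partial recovery if $\liminf\E\,\adv(\hat\MC)>0$.
\end{definition}

For $w_1=1/2$ and $n\asymp1/\gamma$, failure means that the misclassification rate tends to $1/2$.

\noindent{\bf Two scalar functions.}
For a bounded variable $\xi$ with mean $0$ and variance $1$, and an independent $g\sim N(0,1)$, let
\begin{equation}
\label{eq:psi}
\psi(s)=\KL\big(\text{law of }\sqrt s\,\xi+g\ \big\|\ N(0,1)\big),\qquad
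\Phi(x)=\sup_{s\ge0}\Big\{\frac{sx}2-\psi(s)\Big\},\qquad
\kappa=\sup_{s>0}\frac{4\psi(s)}{s^2}.
\end{equation}
Subscripts $U$ and $V$ refer to $\xi=u_1$ and $\xi=v_1$. For a vector $x$ with one coordinate in $[0,1]$ for each individual and each marker, and a nonnegative matrix $G$, write
\begin{align}
Q_G(x)&=\frac\gamma2\sum_{i,j}G_{ij}x_ix_j,\qquad
\Phi(x)=\sum_i\Phi_U(x_i)+\sum_j\Phi_V(x_j),\nonumber\\
\label{eq:H}
\HH(G,s)&=\sup_x\Big\{\frac s2\norm x_1+Q_G(x)-\Phi(x)\Big\}.
\end{align}
The index $i$ always refers to an individual and $j$ to a marker. We identify a design with its indicator matrix.

\subsection{Our approach and contributions}
We attach a signal-to-noise ratio (SNR) $\lambda(G)$ to every design. Theorem~\ref{thm:main} shows that the threshold is $\lambda=1$ for adaptive and fixed designs alike. Optimizing over $G$ gives the minimal data size in Theorem~\ref{thm:size}. The difficulty is the lower bound, since $G$ depends on the data and can encode of order $n^2$ bits about it. Call a time \emph{blind} if the data read so far reveal no direction correlated with $(u,v)$. We propagate blindness in three steps.

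\noindent{\bf Short summaries are uninformative.}
At a blind time, any $O(1/\gamma)$ bits computed from the transcript can be announced before the experiment starts without changing it to first order (Lemma~\ref{lem:summary}). A weak regularity partition of the design is such a summary. Hence the coarse shape of the design may be treated as known in advance.

\noindent{\bf Only the coarse shape matters.}
We exchange the reads, batch by batch, for nonadaptive Gaussian observations of the same coarse shape (Lemma~\ref{lem:exchange}). This computes the response of the posterior to side information, and the response is bounded as long as $\lambda(G)\le1-\ve$.

\noindent{\bf A short continuation cannot end blindness.}
The procedure could still hope to spend its next reads where the posterior is beginning to polarize. An inequality for several posterior samples shows that a small posterior mean is spread over many coordinates (Lemma~\ref{lem:deloc}). A further $\delta_0/\gamma^2$ reads therefore leave the procedure blind, with $\delta_0>0$ independent of the starting time.

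\subsection{Prior results}
The main theorem of~\cite{Zhou24} concerns sub-gaussian mixtures with a bounded variance discrepancy. Once $\min(p\gamma,np\gamma^2)$ exceeds a large constant, the error of a semidefinite relaxation of max-cut decays exponentially in this quantity. We use the following known formula for Gaussian observations with a block variance profile.

\begin{theorem}{\textnormal{\cite{BR22}; see also~\cite{Reeves20,CMX22}}}
\label{thm:block}
Fix $s\ge0$, an integer $K$ and a nonnegative $K\times K$ matrix. Let $n=p=N$ with $\gamma N\to A$, and let $u,v$ be as in (B1). Split the rows and the columns into $K$ classes of sizes $N/K+O(1)$, and let $\bar G$ be the $N\times N$ matrix with the given values on the blocks. Suppose that all of $\sqrt{\gamma\bar G_{ij}}\,u_iv_j$, $\sqrt s\,u_i$ and $\sqrt s\,v_j$ are observed with independent $N(0,1)$ noise. Then the Kullback--Leibler divergence of the observations from pure noise is $\HH(\bar G,s)+o(N)$.
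\end{theorem}

The formula is usually written as a max-inf over one overlap per class. The infimum produces $\Phi$, and by convexity of $\Phi$ the supremum in~\eqref{eq:H} can be restricted to vectors that are constant on classes.

\subsection{Related work}
Patterson, Price and Reich~\cite{PPR06} predicted, from the eigenvalue transition of~\cite{BBP05}, that population structure appears when the data size passes the inverse square of the fixation index. For a complete table, information-theoretic thresholds were studied in~\cite{BMVVX18} and determined in~\cite{Miolane17}. Error exponents above the threshold appear in~\cite{GV19,Ndaoud22,CY26}. Fixed inhomogeneous designs are treated in~\cite{BR22,GKKZ22}, and information percolation~\cite{AB20,PW20} gives lower bounds for synchronization on a given graph. In all of these works the design is independent of the data.

Adaptive sampling has been studied for community detection~\cite{YP14}, for clustering items from repeated noisy queries~\cite{AOPY24,GTV25}, and for planted cliques and dense subgraphs~\cite{RS20,HMP24}. Those papers give orders of magnitude or error exponents. For sparse vectors, adaptivity can remove logarithmic factors~\cite{HCN11}; see~\cite{ACD13} for its limits. We know of no earlier result that locates the partial recovery threshold of a spiked matrix model under adaptive sampling of entries.

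Our proof uses several established tools. Trading a pairwise observation for two scalar channels is Guerra's interpolation~\cite{Guerra03}, and doing so one observation at a time is close to~\cite{BM19}. Decorrelation by a Gaussian channel comes from~\cite{Eldan20,EM22}, and weak regularity from~\cite{FK99}. The differential inequality in Section~\ref{sec:proofmain} is in the spirit of Mourrat's Hamilton--Jacobi method~\cite{Mourrat21}.

\noindent{\bf Organization.}
Section~\ref{sec:theory} states the results, and Section~\ref{sec:snr} optimizes the SNR of a design. Section~\ref{sec:sketch} states the key lemmas and proves Theorem~\ref{thm:main} from them. The lemmas are proved in Section~\ref{sec:key}, and Section~\ref{sec:conclude} concludes. Standard facts and the remaining short proofs are in the appendices.

\noindent{\bf Notation.}
We write $|z|$ for the Euclidean norm, $\norm M$ and $\norm M_F$ for the operator and Frobenius norms, and $\norm M_{\infty\to1}=\max\{z^TMz':\norm z_\infty,\norm{z'}_\infty\le1\}$. Mutual information is $I(\cdot\,;\cdot)$, and logarithms are natural. Let $B$ bound all $|u_i|$ and $|v_j|$, and put $\bar\kappa=\max(\kappa_U,\kappa_V)$. Constants $C,c$ may depend on the fixed quantities in (B1) and (B2).

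\section{Theory}
\label{sec:theory}
\begin{definition}{\bf (SNR of a design)}
$\lambda(G)=\sup\{Q_G(x)/\Phi(x):0<\Phi(x)<\infty\}$.
\end{definition}

The number $\lambda(G)$ depends on the positions that were read and not on the values found there.

\begin{theorem}{\bf (Adaptivity does not move the threshold)}
\label{thm:main}
Suppose (B1) and (B2) hold, and fix $\ve\in(0,1)$.
\begin{enumerate}
\item[(a)] Every procedure whose design always satisfies $\lambda(G)\le1-\ve$ fails.
\item[(b)] For every fixed design with $\lambda(G)\ge1+\ve$, a sample from the posterior achieves partial recovery.
\end{enumerate}
\end{theorem}

The theorem applies to any budget constraint on $G$. For example, one may charge separately for each individual recruited, each marker assayed and each genotype read. The threshold is reached when the largest $\lambda(G)$ among the affordable designs crosses $1$. When only genotypes are charged, the optimization has a closed form.

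\begin{theorem}{\bf (The minimal data size)}
\label{thm:size}
Suppose (B1) holds, fix $\ve\in(0,1)$, and let
\[
D^*=\frac1{\kappa_U\,\kappa_V\,\gamma^2}.
\]
\begin{enumerate}
\item[(a)] For every $A$ in (B2), every procedure with data size at most $(1-\ve)D^*$ fails.
\item[(b)] There are constants $\alpha,\beta$ such that a complete table of $\lfloor\alpha/\gamma\rfloor$ individuals and $\lfloor\beta/\gamma\rfloor$ markers has at most $(1+\ve)D^*$ entries and permits partial recovery.
\end{enumerate}
\end{theorem}

\begin{corollary}{\bf (Equal and sparse effects)}
\label{cor:examples}
Let $w_1=1/2$.
\begin{enumerate}
\item[(a)] If $v_j=\pm1$, then $D^*=1/\gamma^2$. Tables of every fixed aspect ratio attain this threshold.
\item[(b)] If $v_j=\pm\rho^{-1/2}$ with probability $\rho/2$ each, and $v_j=0$ otherwise, then $\gamma^2D^*=(4+o(1))\,\rho\log(1/\rho)$ as $\rho\to0$.
\end{enumerate}
\end{corollary}

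Part (a) is the haploid form of the threshold in~\cite{PPR06}, now valid for every sequential design under (B2). Part (b) shows that the average quality does not determine the data size. It also shows that the logarithm, which adaptive sensing removes for sparse vectors~\cite{HCN11}, stays here with its constant.

Outside (B2) we obtain the order of magnitude only. It shows that the condition $np\ge C/\gamma^2$ of~\cite{Zhou24} cannot be improved in order by adaptivity at any aspect ratio.

\begin{proposition}
\label{prop:general}
Suppose (B1) holds, $\gamma$ is small, and $n,p$ are arbitrary. Every procedure with data size at most $D$ satisfies $\E\,\big||\hat\MC\cap\MC_1|-w_1|\hat\MC|\big|\le Cn\,(1/n+\gamma^2D)^{1/4}$.
\end{proposition}

\section{The SNR of a design}
\label{sec:snr}
By adding rows and columns that are never read, we take $n=p=N:=\lfloor A/\gamma\rfloor$ from now on. This does not change $\lambda(G)$. The next lemma is proved in Appendix~\ref{sec:additional}.

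\begin{lemma}{\bf (Deterministic bounds)}
\label{lem:det}
\begin{enumerate}
\item[(a)] In~\eqref{eq:psi}, $\kappa=\sup_{0<x\le1}x^2/(4\Phi(x))<\infty$, and $\Phi(x)=(1+o(1))x^2/4$ as $x\to0$.
\item[(b)] If $\lambda(G)\le1-\ve$, then $\HH(G,s)\le\chi s^2N$ for all $s\ge0$, where $\chi=\bar\kappa/(2\ve)$.
\item[(c)] If $\lambda(G)\ge1+\ve$, then $\HH(G,0)\ge c(\ve)N$ with $c(\ve)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Split $x=(x_U,x_V)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:det}(a),
\[
Q_G(x)\le\frac\gamma2\sqrt{|G|}\,|x_U||x_V|,\qquad
\Phi(x)\ge\frac{|x_U|^2}{4\kappa_U}+\frac{|x_V|^2}{4\kappa_V}\ge\frac{|x_U||x_V|}{2\sqrt{\kappa_U\kappa_V}} .
\]
Hence $\lambda(G)^2\le|G|/D^*$, and (a) follows from Theorem~\ref{thm:main}(a).

Now take $a,b\in(0,1]$ with $\Phi_U(a)$ and $\Phi_V(b)$ finite, and $\alpha,\beta$ with $\alpha\Phi_U(a)=\beta\Phi_V(b)$. For the table in (b), let $x$ equal $a$ on its rows, $b$ on its columns and $0$ elsewhere. This gives
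\begin{equation}
\label{eq:rect}
\lambda(G)^2\ge\alpha\beta\cdot\frac{a^2}{4\Phi_U(a)}\cdot\frac{b^2}{4\Phi_V(b)}-o(1).
\end{equation}
Choose $a,b$ so that the two ratios are close to $\kappa_U,\kappa_V$, and set $\alpha\beta=(1+\ve)/(\kappa_U\kappa_V)$. Then Theorem~\ref{thm:main}(b) applies.
\end{proof}

\section{Proof sketch for Theorem~\ref{thm:main}}
\label{sec:sketch}
This section states three lemmas and then gives the full deduction of the theorem from them.

We may assume that the procedure is deterministic, by fixing its best random seed. Let $\sigma=(u,v)\in\R^{2N}$, with product prior $\pi$, and put $\sigma_e=u_iv_j$ for $e=(i,j)$. Let $e_t=(i_t,j_t)$ be the $t$-th entry read, and let
\[
Y_t=\frac{X_{e_t}-f_{j_t}}{\sqrt{f_{j_t}(1-f_{j_t})}},\qquad T_t=(Y_1,\dots,Y_t),\qquad G_t=\{e_1,\dots,e_t\}.
\]
After the procedure stops we add void steps up to time $N^2$. In a void step $\sigma_{e_t}=0$, $Y_t$ is a fair sign, and $G_t$ does not change.

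Let $\PP_0$ be the law of the transcript when the signal term in~\eqref{eq:model} is absent. Under $\PP_0$ and given the past, $Y_t$ is a bounded two-valued variable with mean $0$ and variance $1$. Any law on these two values has density $1+bY_t$ with respect to the null law, where $b$ is its mean. The likelihood of $\sigma$ is
\[
L_t(\sigma)=\prod_{l\le t}(1+\sqrt\gamma\,Y_l\,\sigma_{e_l}).
\]
For the analysis we add side information $y(s)=s\sigma+W(s)$, where $W$ is an independent Brownian motion in $\R^{2N}$. The procedure never sees it, and under $\PP_0$ we set $y=W$. The log-likelihood ratio of $(T_t,y(s))$ is
\[
\Lambda_{t,s}=\log\int L_t(\sigma')\,e^{\ip{y(s),\sigma'}-s|\sigma'|^2/2}\,\pi(d\sigma').
\]
Since $\E e^{-\Lambda_{t,s}}=1$, we have
\begin{equation}
\label{eq:lower}
\Lambda_{t,s}\ge-o_P(N).
\end{equation}

\begin{definition}
A deterministic time $t=t(N)$ is blind if $\E\,\norm{\E[\sigma\sigma^T\mid T_t]}=o(N)$.
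\end{definition}

\begin{lemma}{\bf (The likelihood ratio at a blind time)}
\label{lem:free}
Fix $s\ge0$. If $t$ is blind, then $\Lambda_{t,s}=\HH(G_t,s)+o_P(N)$. For a fixed design and any $t$, $\E\Lambda_{t,s}=\HH(G_t,s)+o(N)$.
\end{lemma}

For the next two lemmas, take deterministic times $t_0\le t_1\le t_0+\delta_0N^2$ with $\delta_0\in(0,1)$. Put
\[
G'=G_{t_1}\setminus G_{t_0},\qquad m=m(s)=\E[\sigma\mid T_{t_1},y(s)],\qquad \eta=\eta(s)=|m(s)|^2/N .
\]
In these lemmas $s$ is drawn independently and uniformly from a fixed interval $[0,\bar s]$, and $o_P$ includes this randomness. Neither time has to be blind.

\begin{lemma}{\bf (Increments)}
\label{lem:incr}
\[
\Lambda_{t_1,s}-\Lambda_{t_0,s}\le\frac\gamma2\sum_{(i,j)\in G'}m_i^2m_j^2+o_P(N),\qquad
\Lambda_{t_1,s}\ge\frac N2\int_0^s\eta(r)\,dr-o_P(N).
\]
\end{lemma}

\begin{lemma}{\bf (Delocalization)}
\label{lem:deloc}
There is a function $\omega$, depending only on $A$ and $B$, with $\omega(\delta_0)\to0$ as $\delta_0\to0$, such that
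\[
\frac\gamma2\sum_{(i,j)\in G'}m_i^2m_j^2\le\omega(\delta_0)\,(\eta+s)^2N+o_P(N).
\]
\end{lemma}

The factor $(\eta+s)^2$ is essential. The trivial bound $C\delta_0N$ would leave an error of order $N$ after each step of the induction below.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}
\begin{proof}[Part (a)]
Take $\chi$ from Lemma~\ref{lem:det}(b), let $\bar s=B^2/(2\chi)$, and fix $\delta_0$ so that $\omega=\omega(\delta_0)\le\chi/(8\chi+1)^2$. Time $0$ is blind because $\E\sigma\sigma^T$ is the identity. We show that if $t_0$ is blind, then so is $t_1$.

Since $\lambda$ is monotone in $G$, Lemmas~\ref{lem:free} and~\ref{lem:det}(b) give $\Lambda_{t_0,s}\le\chi s^2N+o_P(N)$. Let $\varphi(s)=\frac12\int_0^s\eta$. By Lemmas~\ref{lem:incr} and~\ref{lem:deloc}, the bounded random function
\[
R(s)=\big(\varphi(s)-\chi s^2-\omega(\eta(s)+s)^2\big)_+
\]
satisfies $\E\int_0^{\bar s}R\to0$.

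Let $g(s)=\varphi(s)-2\chi s^2$. Since $0\le\eta\le2B^2$, the function $g$ has a bounded Lipschitz constant and $g(\bar s)\le0$. Fix $\zeta>0$. At a point where $g(s)\ge\zeta>R(s)$ we have $\omega(\eta+s)^2\ge\chi s^2$. Hence $\eta\ge8\chi s$ and $g'(s)=\eta/2-4\chi s\ge0$. So above the level $\zeta$, the function $g$ can decrease only on $\{R\ge\zeta\}$, a set of measure $o_P(1)$. As $g(\bar s)\le0$, it follows that $\max g\le2\zeta$ with probability tending to one. Therefore
\[
\E\varphi(s)\le2\chi s^2+o(1)\qquad\text{for each }s\in(0,\bar s].
\]
Let $z$ be a unit leading eigenvector of $M=\E[\sigma\sigma^T\mid T_{t_1}]$. For each $r$,
\[
\E\norm M=\E\ip{z,\sigma}^2\le\E|m(r)|^2+\E\norm{\cov(\sigma\mid T_{t_1},y(r))}.
\]
Average over $r\in[0,s]$ and use Fact~\ref{fact:gauss}(b). This gives $\E\norm M\le4\chi sN+o(N)$. Since $s>0$ is arbitrary, $t_1$ is blind.

After a bounded number of such steps, time $N^2$ is blind. At that time $\E\big(\sum_{i\in\hat\MC}u_i\big)^2\le N\,\E\norm M=o(N^2)$, so the procedure fails.
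\end{proof}

\begin{proof}[Part (b)]
Let $T=T_{N^2}$, and let $(u',v')$ be a posterior sample. We use Lemmas~\ref{lem:free} and~\ref{lem:det}(c), then the chain rule with $\KL\le\chi^2$, then Jensen's inequality:
\[
cN\le\E\Lambda_{N^2,0}\le\gamma\sum_t\E\big(\E[\sigma_{e_t}\mid T_{t-1}]\big)^2\le\gamma\,\E\norm{\E[uv^T\mid T]}_F^2=\gamma\,\E\ip{u,u'}\ip{v,v'}.
\]
Rows that are never read can be left out of $u$ and $u'$ here. Since $\gamma|\ip{v,v'}|\le AB^2$, we get $\E|\ip{u,u'}|\ge c'N$. For $\hat\MC=\{i:u'_i>0\}$ we have $\sqrt{w_1w_2}\,\ip{u,u'}=\sum_{i\in\hat\MC}u_i-w_1\sum_iu_i$. The last sum is $O(\sqrt N)$ in $L^2$, and the claim follows.
\end{proof}

\section{Proof of key lemmas for Theorem~\ref{thm:main}}
\label{sec:key}
We use the following expansion repeatedly. Let $a_t$ be bounded and determined by $(\sigma,y,T_{t-1})$. Given these variables, $Y_t$ has mean $\sqrt\gamma\sigma_{e_t}$ and second moment $1+O(\sqrt\gamma)$. Taylor's formula and the orthogonality of martingale increments give, over any range of times,
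\begin{equation}
\label{eq:expand}
\sum_t\log(1+\sqrt\gamma\,Y_ta_t)=\gamma\sum_t\big(a_t\sigma_{e_t}-a_t^2/2\big)+O(\sqrt N)\quad\text{in }L^2(\PP).
\end{equation}

\subsection{Conditioning on a short summary}
Let $T$ be the transcript at a blind time, and let $L$ be its likelihood. Let $\Omega$ be an event determined by $(\sigma,T)$ whose probability is bounded away from zero. In this subsection, expectations and informations are taken under $\PP_\Omega=\PP(\cdot\mid\Omega)$. We allow for $\Omega$ so that Lemma~\ref{lem:free} holds in probability and not only in mean.

\begin{lemma}{\bf (Short summaries)}
\label{lem:summary}
Let $S$ be a function of $T$ with at most $e^{O(N)}$ values. Then
\begin{equation}
\label{eq:priorS}
\E\,\KL\big(\text{law of $\sigma$ given $S$}\ \big\|\ \pi\big)=o(N).
\end{equation}
Moreover, there are numbers $r_t$ with $\sum_tr_t=o(N)$ and the following property. If $\F$ is generated by $S$, $T_{t-1}$ and any data that are conditionally independent of $Y_t$ given $(\sigma,S,T_{t-1})$, then
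\begin{equation}
\label{eq:oneread}
\Big|I(\sigma;Y_t\mid\F)-\frac\gamma2\,\E\Var(\sigma_{e_t}\mid\F)\Big|\le r_t .
\end{equation}
If $S$ is constant and $\Omega$ is the whole space, blindness is not needed.
\end{lemma}

\begin{proof}
Let $b_t=\E[Y_t\mid S,T_{t-1}]$. Let $p_t$ be the density of $Y_t$ given $(\sigma,S,T_{t-1})$, with respect to the null law. We compare it with the probability density
\[
q_t(z)=\frac{(1+b_tz)(1+\sqrt\gamma\,\sigma_{e_t}z)}{1+\sqrt\gamma\,b_t\sigma_{e_t}},\qquad\text{and put }\ \epsilon_t=\KL(p_t\|q_t).
\]
Consider the law that draws $S$ from its marginal, draws $\sigma\sim\pi$ independently, and then draws each $Y_t$ from $q_t$. On the support of $\PP_\Omega$ we have $\PP_\Omega(S)\,\PP_0(T)\prod_t(1+b_tY_t)=\PP_\Omega(T)$. So the weight of $(\sigma,T)$ under this law is
\[
\pi(d\sigma)\,\PP_\Omega(T)\,L(\sigma)\Big/\prod_t(1+\sqrt\gamma\,b_t\sigma_{e_t}),
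\]
while its weight under $\PP_\Omega$ is $\pi(d\sigma)\PP_0(T)L(\sigma)/\PP(\Omega)$. The likelihood cancels in the ratio. Writing $\mathcal K$ for the left side of~\eqref{eq:priorS}, the chain rule gives
\begin{align}
\mathcal K+\sum_t\E\epsilon_t
&=\log\frac1{\PP(\Omega)}-\KL(\PP_\Omega^T\|\PP_0)+\sum_t\E\log(1+\sqrt\gamma\,b_t\sigma_{e_t})\nonumber\\
\label{eq:cancel}
&\le O(1)+\sqrt\gamma\,\Big(\sum_t\E b_t^2\Big)^{1/2}\big(\E\norm{M_\Omega}_F^2\big)^{1/2},
\end{align}
where $\PP^T_\Omega$ is the law of $T$ and $M_\Omega=\E[\sigma\sigma^T\mid T]$. We used that the $b_t$ and $e_t$ are functions of $T$, and that no entry is read twice.

By Pinsker's inequality and the chain rule, $\sum_t\E b_t^2\le C\big(H(S)+\KL(\PP^T_\Omega\|\PP_0)\big)$, where $H(S)=O(N)$ is the entropy. The divergence is at most $\E\log L(\sigma)+O(1)$, which is $O(N)$ by~\eqref{eq:expand}.

Next, $0\preceq M_\Omega\preceq M/\PP(\Omega\mid T)$, where $M$ is the same matrix under $\PP$. Blindness therefore gives $\E\norm{M_\Omega}=o(N)$. Since the trace of $M_\Omega$ is at most $2B^2N$, we have $\E\norm{M_\Omega}_F^2=o(N^2)$. Thus~\eqref{eq:cancel} is $o(N)$. This proves~\eqref{eq:priorS} and $\sum_t\E\epsilon_t=o(N)$.

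For~\eqref{eq:oneread}, let a bar denote conditional expectation given $\F$. Then $I(\sigma;Y_t\mid\F)=\E\log(p_t/\bar p_t)(Y_t)$. By convexity $0\le\E\KL(\bar p_t\|\bar q_t)\le\E\epsilon_t$, so this information is within $\E\epsilon_t$ of $\E\log(q_t/\bar q_t)(Y_t)$. Put $a=\sigma_{e_t}/(1+\sqrt\gamma b_t\sigma_{e_t})=\sigma_{e_t}+O(\sqrt\gamma)$. Then
\[
\frac{q_t}{\bar q_t}(Y_t)=\frac{1+\sqrt\gamma\,(Y_t-b_t)a}{1+\sqrt\gamma\,(Y_t-b_t)\bar a}.
\]
Under $q_t$, the variable $Y_t-b_t$ has mean $\sqrt\gamma\,a(1+O(|b_t|))$ and second moment $1+O(|b_t|+\sqrt\gamma)$. Passing to $p_t$ changes each by $O(\sqrt{\epsilon_t})$. So, given $\sigma$ and $\F$, the logarithm of the ratio has mean
\[
\frac\gamma2(a-\bar a)^2+O\big(\sqrt{\gamma\epsilon_t}+\gamma|b_t|+\gamma^{3/2}\big).
\]
Hence~\eqref{eq:oneread} holds with $r_t=C\,\E(\epsilon_t+\sqrt{\gamma\epsilon_t}+\gamma|b_t|+\gamma^{3/2})$. These at most $N^2$ terms sum to $o(N)$ by Cauchy--Schwarz.

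If $S$ and $\Omega$ are trivial, run the last paragraph with $0$ in place of $b_t$. Then $q_t=p_t$ and $r_t=C\gamma^{3/2}$.
\end{proof}

\subsection{Exchanging a batch}
The next lemma holds for any law of $\sigma$ on $[-B,B]^{2N}$. Fix a small $\delta>0$, a $\sigma$-field $\G$ of observations, and a $\G$-measurable matrix $\bar G\in[0,1]^{N\times N}$.

A \emph{batch of shape $\bar G$} is a sequence of at most $N^2$ observations $O_t$, at distinct entries $e_t$ and with weights $g_t\in[0,1]$, such that the following hold.
\begin{enumerate}
\item[(i)] The pair $(e_t,g_t)$ is determined by $\G$ and $O_{<t}$.
\item[(ii)] The matrix $G$ with entries $g_t$ at $e_t$, and zero elsewhere, has total weight at most $2\delta N^2$ and satisfies $\norm{G-\bar G}_{\infty\to1}\le\delta^2N^2$.
\item[(iii)] There are $r_t$ with $\sum r_t=o(N)$ such that $|I(\sigma;O_t\mid\F)-\frac\gamma2\E[g_t\Var(\sigma_{e_t}\mid\F)]|\le r_t$. This is required whenever $\F$ is generated by $\G$, $O_{<t}$ and data conditionally independent of $O_t$ given $(\sigma,\G,O_{<t})$.
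\end{enumerate}
Let $y,y'$ be Gaussian channels as in Section~\ref{sec:sketch}, whose noises are independent of each other and of everything else. Define
\[
\F^-=\G\vee y(s),\qquad m^-=\E[\sigma\mid\F^-],\qquad x_k=(m^-_k)^2,\qquad
h_i=\gamma\sum_j\bar G_{ij}x_j,\qquad h_j=\gamma\sum_i\bar G_{ij}x_i .
\]
Write $y'[h]$ for the paths of the coordinates $y'_k$ up to the times $h_k$. Let
\[
\Psi(s)=I(\sigma;y'[h]\mid\F^-)+\frac\gamma2\,\E\sum_{i,j}\bar G_{ij}(\sigma_i^2-x_i)(\sigma_j^2-x_j).
\]
This depends on the batch only through its shape.

\begin{lemma}{\bf (Exchange)}
\label{lem:exchange}
For every interval $\mathcal I\subset[0,\infty)$ of length one,
\[
\int_{\mathcal I}\big|I(\sigma;(O_t)_t\mid\F^-)-\Psi(s)\big|\,ds\le C\delta^{4/3}N+o(N),
\]
where $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
We add the observations one at a time while withdrawing the channel $y'$. Start from $h(0)=h$. At step $t$, with $e_t=(i,j)$, set
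\[
h_i(t)=(h_i(t-1)-\gamma g_tx_j)_+,\qquad h_j(t)=(h_j(t-1)-\gamma g_tx_i)_+,
\]
and leave the other coordinates unchanged. The vector $h(t)$ is known before $O_t$ is seen. By (ii), the total time left at the end is at most $C\delta^2N$. So is the total amount that could not be withdrawn because of the positive parts.

Let $J_t=I(\sigma;O_{\le t},y'[h(t)]\mid\F^-)$ and $\F_t=\F^-\vee O_{<t}\vee y'[h(t)]$. Then $J_t-J_{t-1}$ is the information in $O_t$ given $\F_t$, minus the information in the withdrawn pieces of $y'$ given $\F_t$. By (iii) and Fact~\ref{fact:gauss}(c),
\begin{align}
I(\sigma;(O_t)_t\mid\F^-)-J_0
&=\frac\gamma2\sum_t\E\,g_t\big[\Var(\sigma_i\sigma_j\mid\F_t)-x_j\Var(\sigma_i\mid\F_t)-x_i\Var(\sigma_j\mid\F_t)\big]\nonumber\\
\label{eq:telescope}
&\qquad+O(\delta^2N)+o(N),
\end{align}
where $(i,j)=e_t$. Put $\mu=\E[\sigma\mid\F_t]$. The bracket is the conditional expectation, given $\F_t$, of
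\begin{equation}
\label{eq:three}
(\sigma_i^2-x_i)(\sigma_j^2-x_j)-(\mu_i^2-x_i)(\mu_j^2-x_j)-\big(\E[\sigma_i\sigma_j\mid\F_t]^2-\mu_i^2\mu_j^2\big).
\end{equation}
By (ii), the first term produces the second term of $\Psi(s)$, up to $O(\delta^2N)$. We bound the other two.

Let $\bar h\ge h$ be defined like $h$, with $B^2$ in place of each $x_k$. It is $\G$-measurable. Set
\[
\G^+=\G\vee(O_t)_t\vee y'[\bar h],\qquad\F^+=\G^+\vee y(s),
\]
so that $\F^-\subset\F_t\subset\F^+$. Let $m^+$ and $\Sigma^+$ be the mean and covariance of $\sigma$ given $\F^+$. Let $\Delta=m^+-m^-$ and $\Delta_k(t)^2=\E[\Delta_k^2\mid\F_t]$. Then $|\mu_k^2-x_k|\le2B\Delta_k(t)$. By the law of total covariance,
\[
|\cov(\sigma_i,\sigma_j\mid\F_t)|\le\E[\,|\Sigma^+_{ij}|\mid\F_t]+\Delta_i(t)\Delta_j(t).
\]
The last two terms of~\eqref{eq:three} therefore contribute to~\eqref{eq:telescope} at most
\begin{equation}
\label{eq:remainder}
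C\gamma N\,\E\norm{\Sigma^+}_F+C\gamma\sum_t\E\,g_t\Delta_{i_t}(t)\Delta_{j_t}(t).
\end{equation}
By Fact~\ref{fact:gauss}(b), the first term integrates over $\mathcal I$ to $O(\sqrt N)$.

For the second term, let $d_k(t)$ be $\delta N$ plus the total weight of the steps $l\le t$ that involve the coordinate $k$. Let $\theta_t=(d_{j_t}(t)/d_{i_t}(t))^{1/2}$. This number is $\F_t$-measurable, so
\[
2\,\E\,g_t\Delta_{i_t}(t)\Delta_{j_t}(t)\le\E\,g_t\big(\theta_t\Delta_{i_t}^2+\theta_t^{-1}\Delta_{j_t}^2\big).
\]
The steps in a given row $i$ lie in distinct columns. Hence
\[
\sum_{t:i_t=i}g_t\theta_t\le\Big(\sum_{t:i_t=i}d_{j_t}(t)\Big)^{1/2}\Big(\sum_{t:i_t=i}\frac{g_t}{d_i(t)}\Big)^{1/2}\le N\sqrt{3\delta\log(1+1/\delta)} .
\]
The same bound holds for columns, with $\theta_t^{-1}$ in place of $\theta_t$. So the second term of~\eqref{eq:remainder} is at most $C\delta^{1/3}\,\E|\Delta|^2$.

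Finally, let $\Theta(s)=I(\sigma;\G^+\mid\G,y(s))\ge0$. By the chain rule and Fact~\ref{fact:gauss}(a),
\[
\Theta'(s)=\tfrac12\E|\sigma-m^+|^2-\tfrac12\E|\sigma-m^-|^2=-\tfrac12\E|\Delta|^2 .
\]
By (ii), (iii) and Fact~\ref{fact:gauss}(c), $\Theta(0)\le C\delta N+o(N)$. Thus $\int_{\mathcal I}\E|\Delta|^2ds\le C\delta N+o(N)$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:free}}
\begin{proof}
Write $T=T_t$, $G=G_t$ and $\Lambda=\Lambda_{t,s}$. We prove that, for every $\Omega$ as in Lemma~\ref{lem:summary},
\begin{equation}
\label{eq:goal}
\E_\Omega[\Lambda-\HH(G,s)]=o(N).
\end{equation}
This suffices. By the Gaussian Poincar\'e inequality, $\Lambda$ is within $O(\sqrt N)$ of $\tilde\Lambda=\E[\Lambda\mid\sigma,T]$ in $L^2$. If one of the events $\{\pm(\tilde\Lambda-\HH(G,s))>\zeta N\}$ had probability bounded below along a subsequence, taking it as $\Omega$ would contradict~\eqref{eq:goal}. For a fixed design we take $\Omega$ to be the whole space, and the summary $S$ below is constant. From here on we work under $\PP_\Omega$.

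\noindent{\bf Step 1: replacing the reads.}
Fix $\delta$. Cut the steps into $\ell_*\le2/\delta$ consecutive groups of at most $\delta N^2$ steps, with designs $G^1,\dots,G^{\ell_*}$. Fact~\ref{fact:reg} gives block matrices $\bar G^\ell$ with $\norm{G^\ell-\bar G^\ell}_{\infty\to1}\le\delta^2N^2$. Let $S$ record the two partitions and the block values. It takes $e^{O(N)}$ values, so Lemma~\ref{lem:summary} applies.

Let $X^\ell$ be the array $\sqrt{\gamma\bar G^\ell_{ij}}\,u_iv_j$ plus fresh $N(0,1)$ noise. Let $\G$ be generated by $S$, the real groups before $\ell$, and the arrays $X^{\ell'}$ with $\ell'>\ell$.

By~\eqref{eq:oneread}, the $\ell$-th real group is a batch of shape $\bar G^\ell$, with weight $1$ at real steps and $0$ at void steps. By Fact~\ref{fact:gauss}(c), the array $X^\ell$, read in a fixed order with weights $\bar G^\ell_{ij}$, is also a batch of shape $\bar G^\ell$. Apply Lemma~\ref{lem:exchange} to both, and sum over $\ell$. With $X'=(X^\ell)_\ell$, we obtain
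\[
\int_s^{s+1}\big|I(\sigma;T,y(r))-I(\sigma;S,X',y(r))\big|\,dr\le C\delta^{1/3}N+o(N).
\]
The integrand is $B^2N$-Lipschitz in $r$, and $I(\sigma;S)=o(N)$ by~\eqref{eq:priorS}. Therefore
\begin{equation}
\label{eq:same}
I(\sigma;T,y(s))=I(\sigma;X',y(s)\mid S)+O(\delta^{1/6}N)+o(N).
\end{equation}

\noindent{\bf Step 2: evaluating both sides.}
The left side is the expected logarithm of the density of $(T,y(s))$ given $\sigma$ over its marginal density. Replacing either density under $\PP_\Omega$ by the one under $\PP$ changes the expectation by a divergence in $[0,\log(1/\PP(\Omega))]$. So by~\eqref{eq:expand},
\begin{equation}
\label{eq:left}
I(\sigma;T,y(s))=\E\Big[\frac\gamma2\sum_eG_e\sigma_e^2+\frac s2|\sigma|^2\Big]-\E\Lambda+o(N).
\end{equation}
Let $\bar G=\sum_\ell\bar G^\ell$. Let $\Lambda'$ be the log-likelihood ratio of $(X',y(s))$ against pure noise, computed with the prior $\pi$ and the given value of $S$. Using $\pi$ in place of the law of $\sigma$ given $S$ costs $o(N)$, by~\eqref{eq:priorS} and data processing. Hence
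\begin{equation}
\label{eq:right}
I(\sigma;X',y(s)\mid S)=\E\Big[\frac\gamma2\sum_e\bar G_e\sigma_e^2+\frac s2|\sigma|^2\Big]-\E\Lambda'+o(N).
\end{equation}
For fixed $\delta$, the function $\sigma\mapsto\E[\Lambda'\mid\sigma,S]$ changes by $O(1)$ when one coordinate of $\sigma$ changes. By the bounded differences inequality and the variational formula for $\KL$, its mean under a law $\pi'$ differs from its mean under $\pi$ by $O(\sqrt{N\,\KL(\pi'\|\pi)})$. By~\eqref{eq:priorS}, we may thus compute $\E\Lambda'$ with $\sigma\sim\pi$ independent of $S$, at a cost of $o(N)$.

Independent Gaussian observations of the same quantity combine by adding their precisions. So Theorem~\ref{thm:block} applies with the profile $\bar G$. The block values range over a finite set, and we get $\E\Lambda'=\E\HH(\bar G,s)+o(N)$.

Finally, $\norm{G-\bar G}_{\infty\to1}\le2\delta N^2$. So the bracketed terms in~\eqref{eq:left} and~\eqref{eq:right} differ by $O(\delta N)$, and so do $\HH(G,s)$ and $\HH(\bar G,s)$. Together with~\eqref{eq:same}, this bounds the left side of~\eqref{eq:goal} in absolute value by $C\delta^{1/6}N+o(N)$. Let $N\to\infty$ and then $\delta\to0$.
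\end{proof}

\subsection{Proof of Lemma~\ref{lem:incr}}
\begin{proof}
By Fact~\ref{fact:gauss}(b), the covariance of $\sigma$ given $(T_{t_1},y(s))$ has norm $o_P(N)$. So Fact~\ref{fact:factor} allows us to replace $\sigma$ by $m$ in linear and bilinear forms whose coefficients are bounded functions of $(T_{t_1},y(s))$. The errors are $o_P(N)$ and $o_P(N^2)$ respectively.

Let $a_t=\E[\sigma_{e_t}\mid T_{t-1},y(s)]$. Then $\Lambda_{t,s}-\Lambda_{t-1,s}=\log(1+\sqrt\gamma Y_ta_t)$. By~\eqref{eq:expand} and this replacement,
\[
\Lambda_{t_1,s}-\Lambda_{t_0,s}=\gamma\sum_{t_0<t\le t_1}\big(a_tm_{i_t}m_{j_t}-a_t^2/2\big)+o_P(N).
\]
The first claim follows from $ab-a^2/2\le b^2/2$.

By It\^o's formula,
\[
\Lambda_{t_1,s}=\Lambda_{t_1,0}+\frac12\int_0^s|m(r)|^2dr+\int_0^s\ip{m(r),\sigma-m(r)}\,dr+\int_0^s\ip{m(r),dW(r)} .
\]
The stochastic integral is $O(\sqrt N)$ in $L^2$. The integral before it is $o(N)$ in $L^1$, by Facts~\ref{fact:gauss}(b) and~\ref{fact:factor}. Now~\eqref{eq:lower} gives the second claim.
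\end{proof}

\subsection{Proof of Lemma~\ref{lem:deloc}}
\begin{proof}
Let $\alpha=\delta_0^{1/4}$ and $\beta=\alpha\log(8/\alpha)$. Fix an integer $r\ge1$. For vectors $\sigma^1,\dots,\sigma^r$, define
\begin{align*}
V&=\max_{|J|=\lfloor\alpha N\rfloor}\ \frac1{4rB^2}\sum_{k\in J}\Big(\sum_{a\le r}\sigma^a_k\Big)^2,\\
\Gamma&=\sum_{t\le t_1}\log\E_0\Big[\prod_{a\le r}(1+\sqrt\gamma\,Y_t\sigma^a_{e_t})\,\Big|\,T_{t-1}\Big]+s\sum_{a<b}\ip{\sigma^a,\sigma^b}.
\end{align*}
Under $\pi^{\otimes r}$, Hoeffding's lemma gives $\E\exp\big((\sum_a\sigma_k^a)^2/(4rB^2)\big)\le\sqrt2$. There are at most $(2e/\alpha)^{\alpha N}$ sets $J$. So $\E_{\pi^{\otimes r}}e^V\le e^{\beta N}$.

For fixed vectors, the product of their $r$ likelihoods for $(T_{t_1},y(s))$, multiplied by $e^{-\Gamma}$, has mean one under $\PP_0$. This is a martingale identity, and it holds however the entries are chosen. Now let $\sigma^1,\dots,\sigma^r$ be independent samples from the posterior given $(T_{t_1},y(s))$. Changing measure gives
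\[
\E\exp\big(V-\Gamma+(r-1)\Lambda_{t_1,s}\big)=\E_{\pi^{\otimes r}}e^V\le e^{\beta N}.
\]
By Markov's inequality and~\eqref{eq:lower},
\begin{equation}
\label{eq:replica}
V\le\beta N+\Gamma+o_P(N).
\end{equation}

Expand the logarithm in $\Gamma$, and apply Fact~\ref{fact:factor} to one sample at a time. This gives
\[
\Gamma=\binom r2\Big(\gamma\sum_{(i,j)\in G_{t_1}}m_i^2m_j^2+s|m|^2\Big)+o_P(N)\le\binom r2(A+1)(\eta+s)^2N+o_P(N).
\]
Let $J$ index the $\lfloor\alpha N\rfloor$ largest values of $|m_k|$, and let $M_J=\sum_{k\in J}m_k^2$. From $(\sum_a\sigma_k^a)^2\ge2rm_k\sum_a\sigma^a_k-r^2m_k^2$ and Fact~\ref{fact:factor}, we get $V\ge rM_J/(4B^2)-o_P(N)$. Then~\eqref{eq:replica} becomes
\[
\frac{M_J}N\le4B^2\Big(\frac\beta r+\frac{r-1}2(A+1)(\eta+s)^2\Big)+o_P(1).
\]
This holds for each fixed $r$. It therefore holds for $r=\lceil\sqrt\beta/(\eta+s)\rceil$, which is bounded in probability because $s$ is uniform. Hence $M_J\le C\sqrt\beta\,(\eta+s)N+o_P(N)$.

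The entries of $G'$ with an endpoint in $J$ contribute at most $M_J|m|^2$ to $\sum_{G'}m_i^2m_j^2$. Outside $J$ we have $m_k^2\le\eta/\alpha$, so the other entries contribute at most $\delta_0N^2\eta^2/\alpha^2=\alpha^2\eta^2N^2$. The lemma holds with $\omega=C(\sqrt\beta+\alpha^2)$.
\end{proof}

\section{Conclusion}
\label{sec:conclude}
For pools of $O(1/\gamma)$ individuals and markers, partial recovery needs $1/(\kappa_U\kappa_V\gamma^2)$ genotypes, and a fixed rectangular table reaches this threshold as early as any sequential design. The theorem concerns the onset of recovery. It makes no claim about the best error above the threshold, where the data can guide the design.

Two questions remain. For unbounded aspect ratios or larger pools, Proposition~\ref{prop:general} gives the order of the lower bound but not its constant. Also, our upper bound samples from the posterior with known model parameters, and we do not claim that $D^*$ is attainable in polynomial time when $\kappa_U\kappa_V>1$.

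\appendix
\section{Preliminary results}
\begin{fact}{\bf (Gaussian channels)}
\label{fact:gauss}
Let $\xi$ be a bounded random vector and $\G$ a $\sigma$-field, and let $y(s)=s\xi+W(s)$ with $W$ independent of both. Let $m(s)$ and $\Sigma(s)$ be the mean and covariance of $\xi$ given $(\G,y(s))$.
\begin{enumerate}
\item[(a)] $\frac d{ds}I(\xi;y(s)\mid\G)=\frac12\E|\xi-m(s)|^2$; see~\cite{GSV05}.
\item[(b)] $\frac d{ds}\E|m(s)|^2=\E\norm{\Sigma(s)}_F^2$, so $\int_0^\infty\E\norm{\Sigma(s)}_F^2\,ds\le\E|\xi|^2$; see~\cite{Eldan20,EM22}.
\item[(c)] If each $\xi_k$ is observed for a $\G$-measurable time $h_k$, the information gained is at most $\frac12\E\sum_kh_k\Var(\xi_k\mid\G)$. If $\sum_kh_k=O(\gamma)$ and $\max_k|\xi_k|=O(1)$, equality holds up to $O(\gamma^2)$.
\end{enumerate}
\end{fact}
Part (c) follows by applying (a) and (b) on $[0,1]$ to the vector $(\sqrt{h_k}\,\xi_k)_k$.

\begin{fact}{\bf (Factorization)}
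\label{fact:factor}
Let $\sigma=(u,v)\in[-B,B]^{2N}$ have mean $m=(m_U,m_V)$ and covariance $\Sigma$. Let $z$ be a vector and $a$ an $N\times N$ matrix, both deterministic and with bounded entries. Then
\[
\E|\ip{z,\sigma-m}|\le C(N\norm\Sigma)^{1/2},\qquad\E|u^Tav-m_U^Ta\,m_V|\le CN^{3/2}\norm\Sigma^{1/2}.
\]
\end{fact}
\begin{proof}
The first bound is immediate. For the second, the difference is at most $|v|\,|a^T(u-m_U)|+|m_U|\,|a(v-m_V)|$. Both $\E|a^T(u-m_U)|^2$ and $\E|a(v-m_V)|^2$ are at most $\norm a_F^2\norm\Sigma$.
\end{proof}

\begin{fact}{\bf (Weak regularity)}{\textnormal{~\cite{FK99}}}
\label{fact:reg}
For every $\delta>0$ there is a $K$ such that the following holds for large $N$. Given at most $2/\delta$ matrices $G^\ell\in[0,1]^{N\times N}$, there are partitions of the rows and of the columns into $K$ classes of sizes $N/K+O(1)$, and matrices $\bar G^\ell$ constant on the blocks with values in $\{0,1/K,\dots,1\}$, such that $\norm{G^\ell-\bar G^\ell}_{\infty\to1}\le\delta^2N^2$ for all $\ell$.
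\end{fact}
This form follows from the statement for one matrix by taking a common refinement, recutting it into equal classes and rounding.

\section{Additional proofs}
\label{sec:additional}
\subsection{Proof of Lemma~\ref{lem:det}}
\begin{proof}
(a) Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality and Hoeffding's lemma, $\psi(s)\le\log\E e^{s\xi\xi'}\le B^4s^2/2$, so $\kappa<\infty$. Also $\psi(s)=s/2-I(\xi;\sqrt s\xi+g)$. By Fact~\ref{fact:gauss}, $\psi$ is convex, $0\le2\psi'\le1$, and $2\psi'(s)=s+o(s)$ as $s\to0$. This gives the expansion of $\Phi$, and the duality $\psi(s)=\sup_{x\in[0,1]}\{sx/2-\Phi(x)\}$. By duality, $\psi(s)\le\kappa's^2/4$ for all $s$ if and only if $\Phi(x)\ge x^2/(4\kappa')$ for all $x\in[0,1]$.

(b) We have $Q_G(x)-\Phi(x)\le-\ve|x|^2/(4\bar\kappa)$. Now maximize over each of the $2N$ coordinates separately.

(c) Choose $x\neq0$ with $Q_G(x)\ge(1+\ve/2)\Phi(x)$, and put $\eta=\norm x_1/N$. Then
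\[
\frac{\eta^2N}{8\bar\kappa}\le\frac{|x|^2}{4\bar\kappa}\le\Phi(x)\le Q_G(x)\le A\eta^2N .
\]
The coordinates larger than $R\eta$ have total mass at most $|x|^2/(R\eta)\le4\bar\kappa A\eta N/R$. Setting them to zero lowers $Q_G$ by at most $2\bar\kappa A^2\eta^2N/R$. For a large constant $R=R(\ve)$ this is at most $\ve\Phi(x)/4$. The resulting vector $x'$ has $Q_G(x')\ge(1+\ve/4)\Phi(x')$ and $Q_G(x')\ge\eta^2N/(8\bar\kappa)$.

Let $\eta_0$ be a small constant. If $\eta<\eta_0$, multiply $x'$ by $\eta_0/\eta$. All coordinates stay below $R\eta_0$, so by the expansion in (a) the ratio $Q_G/\Phi$ stays above $1+\ve/8$. In either case we have a vector with $Q_G\ge(1+\ve/8)\Phi$ and $Q_G\ge\eta_0^2N/(8\bar\kappa)$. This proves (c).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}
\begin{proof}
(a) For a fair sign, $2\psi'(s)=\E\tanh(s+\sqrt sg)\le s+\E\tanh(\sqrt sg)=s$. So $\kappa=1$. For any aspect ratio, let $a,b\to0$ in~\eqref{eq:rect} subject to $\alpha\Phi_U(a)=\beta\Phi_V(b)$.

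(b) Put $\ell=\log(1/\rho)$. The entropy of $v_1$ is $H=(1+o(1))\rho\ell$, and $\psi_V(s)\ge s/2-H$. Taking $s=4H$ gives $\kappa_V\ge1/(4H)$.

For the upper bound, put $\tau=s/\rho$. If $\tau\le\ell/2$, then $\psi_V(s)\le\log(1+\rho^2(\cosh\tau-1))\le s^2\rho^{-1/2}$, which is negligible. Suppose $\tau>\ell/2$. The likelihood ratio at $z=\sqrt sv_1+g$ is $1-\rho+\rho e^{-\tau/2}\cosh(\sqrt\tau z)$. Given $v_1=0$, its logarithm has nonpositive mean. Given $v_1\ne0$, the ratio is at most $1+\rho e^{\tau/2+\sqrt\tau|g|}$. Hence
\[
\psi_V(s)\le\rho\big((\tau/2-\ell)_++\sqrt\tau+1\big)\le(1+o(1))\frac{\rho\tau^2}{16\ell}.
\]
Thus $\kappa_V=(1+o(1))/(4\rho\ell)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}
\begin{proof}
Fix $i$ and all labels other than $u_i$. Given $u$, the posterior of $v_j$ depends only on the entries read in column $j$. Its mean $\hat v_j(t)$ is a martingale started at $0$. Each read changes one of these means, by $O(\sqrt\gamma)$. By Doob's inequality, $\E\sum_j\max_t\hat v_j(t)^2\le C\gamma D$.

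Given $u$ and the past, a read at $(i',j)$ has mean $\sqrt\gamma\,u_{i'}\hat v_j$. Compare this mean under the two values of $u_i$. If $i'=i$, the two means differ by $O(\sqrt\gamma\,|\hat v_j|)$. If $i'\ne i$, they differ by $O(\gamma)$, because at most one factor in the likelihood of column $j$ is affected. By the chain rule, the divergence between the two laws of the transcript $T$ is at most $C\gamma^2D$ in either direction.

So $I(u_i;T\mid u_{-i})\le C\gamma^2D$, and Pinsker's inequality gives $\E(\E[u_i\mid T,u_{-i}])^2\le C\gamma^2D$. For $M=\E[uu^T\mid T]$ it follows that $\E\norm M_F^2\le C(n+n^2\gamma^2D)$. Finally, $\E(\sum_{i\in\hat\MC}u_i)^2\le n\,\E\norm M_F$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AB20} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 2020.
\bibitem{ACD13} E. Arias-Castro, E. Cand\`es and M. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 2013.
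\bibitem{AOPY24} K. Ariu, J. Ok, A. Prouti\`ere and S. Yun. Optimal clustering from noisy binary feedback. \emph{Machine Learning}, 2024.
\bibitem{BBP05} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 2005.
\bibitem{BMVVX18} J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{BM19} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 2019.
\bibitem{BR22} J. Behne and G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. \emph{AISTATS}, 2022.
\bibitem{BCFZ09} A. Blum, A. Coja-Oghlan, A. Frieze and S. Zhou. Separating populations with wide data: a spectral analysis. \emph{Electron. J. Stat.}, 2009.
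\bibitem{CHRZ07} K. Chaudhuri, E. Halperin, S. Rao and S. Zhou. A rigorous analysis of population stratification with limited data. \emph{SODA}, 2007.
\bibitem{CMX22} H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue}, 2022.
\bibitem{CY26} J. Chen and Y. Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.
\bibitem{EM22} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 2022.
\bibitem{Eldan20} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.
\bibitem{FK99} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
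\bibitem{GV19} C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Math. Stat. Learn.}, 2019.
\bibitem{GTV25} M. Graf, V. Thuot and N. Verzelen. Clustering items through bandit feedback: finding the right feature out of many. \emph{ICML}, 2025.
\bibitem{Guerra03} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 2003.
\bibitem{GKKZ22} A. Guionnet, J. Ko, F. Krzakala and L. Zdeborov\'a. Low-rank matrix estimation with inhomogeneous noise. Preprint, 2022.
\bibitem{GSV05} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem{HCN11} J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{HMP24} W. Huleihel, A. Mazumdar and S. Pal. Random subgraph detection using queries. \emph{J. Mach. Learn. Res.}, 2024.
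\bibitem{Miolane17} L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.
\bibitem{Mourrat21} J.-C. Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue}, 2021.
\bibitem{Ndaoud22} M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.}, 2022.
\bibitem{PPR06} N. Patterson, A. Price and D. Reich. Population structure and eigenanalysis. \emph{PLoS Genetics}, 2006.
\bibitem{PW20} Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.}, 2020.
\bibitem{RS20} M. R\'acz and B. Schiffer. Finding a planted clique by adaptive probing. \emph{ALEA}, 2020.
\bibitem{Reeves20} G. Reeves. Information-theoretic limits for the matrix tensor product. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
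\bibitem{YP14} S. Yun and A. Prouti\`ere. Community detection via random and adaptive sampling. \emph{COLT}, 2014.
\bibitem{Zhou23} S. Zhou. Semidefinite programming on population clustering: a global analysis. arXiv:2301.00344, 2023.
\bibitem{Zhou24} S. Zhou. Semidefinite programming on population clustering: a local analysis. arXiv preprint, 2024. See also arXiv:2401.10927.
\end{thebibliography}

\end{document}
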